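# A moment-free proof of convergence rates for two-layer Bayesian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Ng and Jordan (2000) that, in a two-layer network with weights of size $O(1/N)$, the $k$-th order mean field approximation to the likelihood has error $O(N^{-\lfloor k/2\rfloor-1})$. The proof removes one parent node at a time, using only the error bound for linear interpolation. It estimates no moments of the summed inputs, and it treats odd and even $k$ together. The same argument gives the rate of the Jaakkola and Jordan (1999) algorithm.

## 1 Introduction

Exact inference in a densely connected Bayesian network is generally intractable. When each node has many parents of small influence, however, its input varies little, and simple approximations become accurate. A natural question is how fast their error decreases with the number of parents $N$.

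Kearns and Saul (1998) obtained a rate of $O(\sqrt{\log N/N})$ for an algorithm based on large deviation bounds. Ng and Jordan (2000) then introduced the MF($k$) algorithms, which average a Taylor polynomial of degree $k$. Their main theorem gives a rate of $O(N^{-(k+1)/2})$ for odd $k$ and $O(N^{-(k/2+1)})$ for even $k$. They sketch an argument based on the moments of the inputs, with a central limit heuristic for the extra half power in the even case. The details are deferred to a longer version, of which we know no published copy.

The simplest complete argument previously known to us is the classical delta method for moments (see Bickel & Doksum, 2001, Section 5.3), in which each moment is multiplied out and its nonzero terms are counted. Skorski (2020) carries out such a count for the binomial distribution. Related moment estimates have been obtained by Stein's method (Barbour, Ross, & Wen, 2018) and from cumulants and Bell polynomials (Volkov, 2026).

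In this paper we show that the moment estimates can be omitted. It is enough to bound the Taylor remainder at points where all but a bounded number of parents have been set to their means, and there the bound is immediate. The tools are old. Replacing one variable at a time goes back to Lindeberg (1922). Our induction, when unrolled, is a form of the anchored decomposition (see Kuo, Sloan, Wasilkowski, & Woźniakowski, 2010), which Xu and Rahman (2004) used to approximate expectations, and whose terms are commonly controlled by mixed derivatives (e.g., Kritzer, Pillichshammer, & Wasilkowski, 2015). Our contribution is to apply this decomposition to the Taylor remainder, where it yields all of the rates at once.

## 2 Background

### 2.1 Two-layer networks

The network has independent binary "diseases" $d_1,\ldots,d_N$, with priors $p_j=P(d_j=1)$, and binary "findings" $f_1,\ldots,f_K$. Given $d$, the findings are independent, with

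$$P(f_i=1\mid d)=\psi(z_i(d)),\qquad z_i(u)=\theta_{i0}+\sum_{j=1}^N\theta_{ij}u_j .$$

We allow $u$ to range over the whole cube $[0,1]^N$. In particular, the mean inputs are $\mu_i=z_i(p)$. The likelihood is $P(f)=\mathrm E[G(d)]$, where

$$G(u)=F(z(u)),\qquad F(z)=\prod_{i=1}^K\psi(z_i)^{f_i}(1-\psi(z_i))^{1-f_i}.$$

Following Ng and Jordan, we assume that $\psi$ takes values in $[0,1]$ and has bounded derivatives, $|\psi^{(r)}|\le B_r$. Each $r$-th order partial derivative of $F$ is a product in which at most $r$ factors have been differentiated, and so is bounded by $C_r=\max(1,B_1,\ldots,B_r)^r$. If $|\theta_{ij}|\le\tau/N$ for $j\ge1$, the chain rule gives

$$|\partial_{j_1}\cdots\partial_{j_r}G|\le L_r:=C_r\,(K\tau/N)^r \quad\text{on }[0,1]^N. \tag{1}$$

The assumptions on $\psi$ are needed only at the values $z_i(u)$. They therefore cover the noisy-OR model, in which $\psi(z)=1-e^{-z}$ and all weights and biases are nonnegative. In that case $C_r=1$.

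### 2.2 The Ng and Jordan (MF) algorithms

The MF($k$) estimate of $P(f)$ is the expectation of the degree-$k$ Taylor polynomial of $F$ about $\mu$, evaluated at $z(d)$. Since $z$ is affine and $z(p)=\mu$, this equals $\mathrm E[T_k(d)]$, where $T_k$ is the degree-$k$ Taylor polynomial of $G$ about $p$. The error of MF($k$) is thus $\mathrm E[(G-T_k)(d)]$.

### 2.3 The Jaakkola and Jordan (JJ) algorithm

For the noisy-OR model and $\lambda>0$, let $c(\lambda)=\inf_{z>0}\{\lambda z-\log\psi(z)\}$, so that

$$\psi(z)\le e^{\lambda z-c(\lambda)}\qquad (z\ge0). \tag{2}$$

Jaakkola and Jordan (1999) apply Eq. (2) to each positive finding, with its own parameter $\lambda_i$, and keep the exact factor $e^{-z_i}$ for each negative finding. Taking expectations gives an upper bound on $P(f)$. The JJ estimate is the infimum of these bounds over the $\lambda_i$.

## 3 A proof based on linear interpolation

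Averaging a function over one binary variable amounts to interpolating it linearly between $0$ and $1$. If $|g''|\le b$ on $[0,1]$, the interpolation error at $q\in[0,1]$ satisfies

$$|(1-q)g(0)+q\,g(1)-g(q)|\le \tfrac12\, b\,q(1-q)\le b/8, \tag{3}$$

because both of the functions $bt^2/2\pm g(t)$ are convex. The following lemma iterates this inequality.

**Lemma 1** *Let $m\ge0$ be an integer, let $a,b\ge0$, and let $R$ be $2m$ times continuously differentiable on $[0,1]^N$. Suppose that*

*(i) $|R(u)|\le a$ whenever $u$ differs from $p$ in fewer than $m$ coordinates;*

*(ii) every partial derivative of $R$ of order $2m$ is at most $b$ in absolute value.*

*Then*

$$|\mathrm E[R(d)]|\le a\sum_{s=0}^{m-1}2^s\binom Ns+\frac{b}{8^m}\binom Nm. \tag{4}$$

**Proof.** We use induction on $N$, for all $m$ simultaneously. If $m=0$, then (ii) says that $|R|\le b$. If $N=0$ and $m\ge1$, then $R$ is a constant and (i) says that $|R|\le a$. Otherwise, define two functions of $v\in[0,1]^{N-1}$:

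$$R_0(v)=R(v,p_N),\qquad R_1(v)=(1-p_N)R(v,0)+p_NR(v,1)-R(v,p_N).$$

By independence, $\mathrm E[R(d)]=\mathrm E[R_0(d')]+\mathrm E[R_1(d')]$, where $d'=(d_1,\ldots,d_{N-1})$.

The function $R_0$ inherits the hypotheses with parameters $(m,a,b)$. The function $R_1$ satisfies them with parameters $(m-1,\,2a,\,b/8)$. For (i), this is because appending a coordinate to $v$ adds at most one disagreement with $p$. For (ii), apply Eq. (3) to $g(t)=DR(v,t)$, where $D$ is any partial derivative of order $2m-2$ in $v$.

The induction hypothesis now gives

$$|\mathrm E[R(d)]|\le a\sum_{s=0}^{m-1}2^s\left[\binom{N-1}{s}+\binom{N-1}{s-1}\right]+\frac b{8^m}\left[\binom{N-1}{m}+\binom{N-1}{m-1}\right],$$

where $\binom{N-1}{-1}=0$. By Pascal's rule, this is Eq. (4). $\square$

### 3.1 Analysis

We now prove the two theorems of Ng and Jordan (2000). In both, the implied constant is uniform over the priors, the observed findings, and all weights satisfying the hypotheses.

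**Theorem 1** *Fix $K$, $\tau$ and $k\ge0$, and assume $|\theta_{ij}|\le\tau/N$ for all $i$ and all $j\ge1$. Then MF($k$) approximates $P(f)$ to within $O(N^{-m})$, where $m=\lfloor k/2\rfloor+1$. That is, the error is $O(N^{-(k+1)/2})$ if $k$ is odd and $O(N^{-(k/2+1)})$ if $k$ is even.*

**Proof.** Apply Lemma 1 to $R=G-T_k$, noting that $k+1\le 2m\le k+2$. If $u$ differs from $p$ in fewer than $m$ coordinates, then $\|u-p\|_1\le m-1$. By Taylor's theorem and Eq. (1), condition (i) holds with

$$a=\frac{(m-1)^{k+1}}{(k+1)!}\,L_{k+1}=O(N^{-k-1}).$$

Since $2m>k$, the derivatives of $T_k$ of order $2m$ vanish, so (ii) holds with $b=L_{2m}=O(N^{-2m})$. Hence

$$|\mathrm E[R(d)]|=O(N^{m-1}\cdot N^{-k-1})+O(N^{m}\cdot N^{-2m})=O(N^{-m}).\qquad\square$$

The rate for the JJ algorithm follows from the case $m=1$ of the lemma. The choice of variational parameters below is the one suggested by Ng and Jordan.

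**Theorem 2** *Fix $K$, $\tau$ and $\mu_{\min}>0$. In a noisy-OR network with $0\le\theta_{ij}\le\tau/N$ and $\mu_i\ge\mu_{\min}$ for all $i$ and all $j\ge1$, the JJ estimate is within $O(1/N)$ of $P(f)$.*

**Proof.** For each positive finding take $\lambda_i=(\log\psi)'(\mu_i)=1/(e^{\mu_i}-1)$. Since $\log\psi$ is concave, Eq. (2) is then an equality at $\mu_i$. Writing $\lambda_i=-1$ for the negative findings, the resulting upper bound on $G$ is

$$U(u)=G(p)\exp\Big(\sum_{i=1}^K\lambda_i\,(z_i(u)-\mu_i)\Big).$$

The error of JJ lies between $0$ and $\mathrm E[(U-G)(d)]$.

We have $|\lambda_i|\le\Lambda:=\max(1,1/\mu_{\min})$ and $|z_i(u)-\mu_i|\le\tau$, so the second partial derivatives of $U$ are bounded by $(K\Lambda\tau/N)^2e^{K\Lambda\tau}$. Since $U(p)=G(p)$, Lemma 1 applies to $U-G$ with $m=1$, $a=0$ and $b=O(N^{-2})$. The error is therefore at most $bN/8=O(1/N)$. $\square$

The constants can be read off from Eq. (4). For noisy-OR networks and every $N\ge1$, the error of MF(0) is at most $(K\tau)^2/(8N)$, and the error of MF(2) is at most $\big((K\tau)^3/2+(K\tau)^4/128\big)/N^2$.

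## 4 Comparison with the moment argument

The moment argument bounds the Taylor remainder at the random point $z(d)=\mu+\epsilon$. Typically $\mathrm E|\epsilon_i|^{k+1}$ has order $N^{-(k+1)/2}$, so for even $k$ even a sharp concentration inequality leaves this bound half a power short. One therefore expands to an extra order when $k$ is even, dominates the new remainder by even moments, and estimates the signed mixed moments of order $k+1$ separately. For the moments themselves, one multiplies out $\mathrm E[\epsilon_{i_1}\cdots\epsilon_{i_r}]$ into $N^r$ terms, discards those in which some disease occurs exactly once, and counts the remaining patterns of repeated indices.

A single two-term recursion replaces all of these steps. In our proof the remainder is evaluated only where the inputs are within $O(1/N)$ of their means, so the scale $1/\sqrt N$ never appears and there is no half power to recover. The recursion also explains why MF($2m-2$) and MF($2m-1$) have the same rate. The coefficient of $a$ in Eq. (4) has degree only $m-1$ in $N$, so a remainder of order $2m-1$ is already small enough.

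## 5 Conclusions and extension to other models

We have derived the convergence rates of the MF($k$) and JJ algorithms from one induction on the number of diseases, together with Taylor's theorem.

The proof of Theorem 1 uses the network only through Eq. (1). It does not use the fact that $G$ depends on $d$ through a few weighted sums, which is the starting point of the moment argument. The same rate therefore holds for the Taylor approximation $\mathrm E[T_k(d)]$ in any model with independent binary causes, provided that $P(f\mid d)$ extends to a smooth function on the cube whose $r$-th order partial derivatives are uniformly $O(N^{-r})$ for $r=k+1$ and $r=2m$. The recursive multilayer algorithm proposed by Ng and Jordan expands in variables that are dependent, and we have not analyzed it here.
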